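# Universal Caching and k-Server Algorithms Based on the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study caching and the $k$-server problem when requests come from an *unknown* mixing source and the benchmark is the *optimal online* algorithm that knows the source. We ask which ratios can be guaranteed at a polynomial cost of learning. Let the mixing time $\tau\ge2$ bound the sum of the total variation mixing coefficients. We give randomized algorithms, which know neither the source nor $\tau$, with ratio $2+O(\sqrt{\tau/k}+\tau/k)$ for caching, $O(\log\tau)$ for weighted caching, and $O(\log^3\tau)$ for $k$ servers on any finite metric space. After $n$ requests on $N$ points of diameter $\Delta$, the additive term is $\mathrm{poly}(k,N)\,\Delta\log n$. The $k$-server bound comes from a polynomial-time reduction to worst-case instances with $O(\tau)$ servers. These are solved by the recent $O(\log^2k)$-competitive algorithm, whose running time we do not bound. Conversely, for large $\tau\le k$, ratios below $2-O(\tau^{-1/2})$, $\Omega(\log\tau)$ and $\Omega(\log^2\tau)$, respectively, force an additive term $2^{\Omega(\tau)}$ on some instances.

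**Keywords:** Online Computation; Caching; $k$-Server Problem; Universal Algorithm; Mixing Source.

## 1 Introduction

An online algorithm is *universal* for a class of sources if it performs well on every source in the class without being told which one it faces. Two quantities describe such an algorithm: its ratio to the best algorithm that does know the source, and the extra cost it pays while learning.

In *caching*, a cache holds $k$ out of $N$ pages, and a request for a missing page costs one fault. In *weighted caching*, the cost depends on the page. Both are special cases of the *$k$-server problem*, where each request is a point of a metric space, one of $k$ servers must visit it, and the cost is the distance traveled. We write $ON$ for the online algorithm of least expected cost, given full knowledge of the source.

Pandurangan and Szpankowski [23] gave a universal caching algorithm for mixing sources with ratio $4+o(1)$ against $ON$. It predicts by finding earlier copies of the recent past. Their guarantee is asymptotic for each fixed source, and a context of length $\tau$ may need exponentially many requests to recur. They asked for more efficient algorithms and for better ratios.

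This paper determines, in terms of the mixing time $\tau$, what can be achieved *without* an exponential wait. The answer is tight for caching and weighted caching, and within a factor $\log\tau$ for general metrics.

| Problem | Ratio with a polynomial additive term | Going below this needs additive term $2^{\Omega(\tau)}$ |
|---|---|---|
| Caching, $\tau\le k$ | $2+O(\sqrt{\tau/k})$ | $2-O(\tau^{-1/2})$ |
| Caching, $4\le k\le\tau/8$ | $O(\min\{\tau/k,\log k\})$ | $\Omega(\min\{\tau/k,\log k\})$ |
| Weighted caching, $\tau\le k$ | $O(\log\tau)$ | $\Omega(\log\tau)$ |
| $k$-server, $\tau\le k$ | $O(\log^3\tau)$ on every finite metric | $\Omega(\log^2\tau)$ on some metrics |

The lower bounds hold for all sufficiently large $\tau$. The upper bounds need only summable mixing in total variation, which is weaker than the assumption of [23].

Our main result is the last row. *On a mixing source, the ratio for $k$ servers can be made polylogarithmic in the mixing time, with no dependence on $k$ or on the metric.* This bound uses the $O(\log^2k)$-competitive algorithm of the preprint [21] as a subroutine, and improves on $\log^2k$ when $\log\tau=o(\log^{2/3}k)$.

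Our algorithms match no patterns. They learn one *home* configuration, serve a block of requests from it by a worst-case method, and return home. We show that $ON$ cannot do much better than the best home, even if each block is served offline. The main work is to serve $T$ requests from a home of $k\gg T$ servers while losing only a polylogarithmic factor in $T$.

Section 2 discusses earlier work. Section 3 describes the algorithms, and Section 4 states and proves the theorems. Section 5 lists open questions.

## 2 Background and Related Work

For a known Markov chain, Karlin, Phillips and Raghavan [18] gave an efficient caching algorithm within a constant factor of $ON$. The dominating distribution algorithm of Lund, Phillips and Reingold [20] has ratio 4 whenever one can compute the probability that one page is requested before another. Pabbaraju and Vakilian [22] improved its analysis to 2, which Vakilian [25] showed to be tight. The algorithm of [23] estimates these probabilities by pattern matching. Our first result obtains the ratio $2+o(1)$ without them when $\tau=o(k)$.

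Jelenković and Radovanović [17] showed that keeping the most popular pages is asymptotically optimal for large caches under certain correlated, heavy-tailed sources. Counting a burst of references only once, as our caching algorithm in effect does, goes back to Robinson and Devarakonda [24].

For $k$ servers and i.i.d. requests, Cogill and Lall [12] showed that a policy based on an optimal $k$-median is within a factor 2 of $ON$. This is the closest precedent for our home configuration. Lemma 4.1 below, with blocks of length one, extends the $k$-median approach to mixing sources with ratio $O(\tau)$. For known independent distributions, Dehghani et al. [13] obtained ratio 3 on the line and $O(\log N)$ in general. See [26, 27] for recent work on stochastic $k$-server, and Coester and Tudose [11] for task systems with Markov requests.

Against the offline optimum on arbitrary sequences, the randomized ratio is $\Theta(\log k)$ for caching [15] and weighted caching [3]. It is $O(\log^2k)$ on every metric [21] and $\Omega(\log^2k)$ on some [8].

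We use several known tools. These are filtering from $k$-median rounding [10], random partitions and their analysis [9, 14], and balanced rounding on trees [2]. We also use exponential weights with rare switches [6, 7, 16], and a summation by parts familiar from stochastic approximation [5]. Embeddings whose distortion depends on the size of a neighborhood, or on the number of points seen, appear in [1, 4].

## 3 The Algorithm

Let $(\mathcal A,d)$ be a metric space with $N>k\ge2$ points and diameter $\Delta$. The distance $d(C,C')$ between configurations is the cost of a cheapest matching. All algorithms start from the same set $C_0$ of $k$ distinct points.

Caching is the case $d(a,b)=1$ for $a\ne b$. Weighted caching is the case $d(a,b)=(w_a+w_b)/2$, whose total cost differs from the usual fetching cost by at most $k\Delta$.

We allow moves at any time. It is standard that every algorithm can be made *lazy* at no extra cost, so that it moves one server, and only to an uncovered request. The configurations of a lazy algorithm are $k$-sets.

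An algorithm is *strictly $c$-competitive* if its expected cost on every sequence is at most $c$ times the offline cost from the same start.

**Lemma 3.1 ([3, 21])** *For $K\ge2$ servers starting at distinct points, there is a strictly $O(\log K)$-competitive algorithm for weighted caching. On every metric space there is a strictly $c(K)$-competitive algorithm with $c(K)=O(\log^2K)$.*

The bound in [3] is for eviction cost. It carries over because the fetching cost exceeds the eviction cost by at most the weight of the requested pages that were initially absent, and every algorithm must fetch those. We take $c$ to be nondecreasing, and use the algorithm of [21] only as a black box.

Let $Y=\{y\in[0,1]^{\mathcal A}:\sum_ay_a=k\}$. We identify sets with indicator vectors and write $y(Z)=\sum_{a\in Z}y_a$. For a string $B=b_1\dots b_T$ and a vector $y\ge0$ of mass at least 1, let $F(y,B)$ be the value of the linear program

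$$\min\ \sum_{a,t}d(a,b_t)f_{at}+\sum_{s<t}d(b_s,b_t)g_{st}$$

$$\text{subject to:}\quad\sum_af_{at}+\sum_{s<t}g_{st}=1,\qquad\sum_tf_{at}\le y_a,\qquad\sum_{t>s}g_{st}\le1,\qquad f,g\ge0.\tag{1}$$

Each request receives one unit, from initial positions or from earlier requests. This is a transportation problem, so for a configuration $C$ the value $F(C,B)$ is the offline cost of serving $B$ from $C$. The function $F$ is convex in $y$, lies in $[0,T\Delta]$, and satisfies $|F(C,B)-F(C',B)|\le d(C,C')$.

**Definition 3.1 (Block Scheme)** *A $(T,\gamma)$-scheme maps $y\in Y$ to a random $k$-set $C$, called the home, and an online algorithm. For every $B$ of length at most $T$, the expected cost of serving $B$ from $C$ and returning to $C$ must be at most $\gamma F(y,B)$. The expectation includes the choice of $C$.*

Throughout, $2\le T\le k/3$. We say that a random configuration $C$ *rounds $y$ on* a set $Z$ if always $C(Z)\in\{\lfloor y(Z)\rfloor,\lceil y(Z)\rceil\}$. The incidence matrix of a union of two laminar families is totally unimodular. Hence we can draw, in polynomial time, a $k$-set $C$ with $E[C]=y$ that rounds $y$ on every set of two given laminar families.

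**Scheme for caching.** Draw $C$ with $E[C]=y$. On a fault, evict a uniformly random cached page that has not been requested in this block, as in the marking algorithm [15].

**Scheme for weighted caching.** Draw $C$ with $E[C]=y$ that rounds $y$ on each set $\{a:w_a\le2^i\}$, $i\in\mathbb Z$. Pin all but the $T$ lightest pages of $C$. Serve the requests to unpinned pages by the algorithm of [3] with cache size $T$.

**Scheme for $k$ servers.** Let $\mathrm{ball}(a,r)$ denote a closed ball. Let $\rho(a)$ and $R(a)$ be the least radii for which the ball around $a$ has $y$-mass at least $1/2$ and $3T$, respectively. The function $R$ is positive and 1-Lipschitz.

1. *Centers.* Scan the points by increasing $\rho$. Make $a$ a center unless an earlier center is within distance $2\rho(a)$.

2. *Pools.* Scan the points by increasing $R$. Make $\mathrm{ball}(a,R(a))$ a pool if it is disjoint from all earlier pools. Assign to each $a$ a pool $Q(a)$ of radius at most $R(a)$ that meets $\mathrm{ball}(a,R(a))$.

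3. *Cells.* Order the centers at random. Draw $U$ uniformly from $[0,1)$ and put $r_i=2^{i+U}$ for $i\in\mathbb Z$. The *$i$-label* of $a$ is the first center within distance $r_i$, and is blank if there is none. The *scale* $r(a)$ is the largest $r_i\le R(a)/16$.

   A *cell* is a maximal set of points with a common scale $r_I$ and a common $I$-label. It is *remote* if that label is blank. A *cluster* is a maximal set of points with a common scale $r_I$ and common non-blank labels at $I,I-1,\dots,i$, for some $i\le I$.

4. *Home.* Draw a $k$-set $C$ with $E[C]=y$ that rounds $y$ on every cluster and every pool.

5. *Virtual servers.* Give a cell $Z$ of scale $r$ the metric $\min\{d,2r\}$. Add $T$ *spare* points, each at distance $2r$ from all other points. At the start of a block, put a virtual server on each spare point and, unless $Z$ is remote, on each point of $C\cap Z$. Serve the requests in $Z$ by a lazy version of the algorithm of Lemma 3.1.

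6. *Real servers.* A real server is *unused* if it has served no request in this block. There are three kinds of request.
   - A request $b$ served by a virtual move of length $2r$ is a *loan*. Serve it by a uniformly random unused server of $C\cap Q(b)$. This server is *drawn for* the loan.
   - Otherwise, if it is the first request served by the virtual server starting at $a\in C$, it is a *claim* of $a$. Serve it by the real server at $a$ if that is unused. If not, that server was drawn for some loan $b$. Draw another uniformly random unused server of $C\cap Q(b)$ for the same loan, and use it instead.
   - Any other request goes to the real server that served the previous request of the same virtual server.

We now state the algorithm itself. Put $\eta=1/(k^2\Delta)$.

**Universal Algorithm:**

1. For each power of two $T$ with $2\le T\le k/3$, simulate the following algorithm $A(T)$.
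   - Cut the requests into blocks $B_1,B_2,\dots$ of length $T$. Let $p_j$ be the probability density on $Y$ proportional to $\exp(-\eta\sum_{i<j}F(y,B_i))$.
   - Draw $y$ from $p_1$, move to a home given by the scheme, and serve each block by the scheme.
   - After block $j$, keep $y$ and its home with probability $e^{-\eta F(y,B_j)}$. Otherwise draw a new $y$ from $p_{j+1}$ and move to a new home.
2. Also simulate a worst-case algorithm with $k$ servers: marking for caching, and the algorithm of Lemma 3.1 otherwise.
3. Make the simulated algorithms lazy and follow one of them. After each request, update this choice by the same keep-or-redraw rule, with the cost of that request in place of $F$ and a uniform initial distribution.

The densities $p_j$ are log-concave and are evaluated by solving (1). They can therefore be sampled to inverse polynomial accuracy in polynomial time [19], which we show below is enough. Counting real arithmetic at unit cost, the algorithm runs in time polynomial in $n$ and the size of the metric, apart from calls to Lemma 3.1. The caching algorithm makes no such calls.

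## 4 Main Results and Analysis

**Definition 4.1 (Mixing Time)** *A source $X_1,X_2,\dots$ has mixing time at most $\tau$, where $\tau\ge2$, if there are a law $\nu$ on infinite sequences and numbers $\phi(g)$ with $\sum_{g\ge1}\phi(g)\le\tau$ such that the following holds. For all $t\ge0$ and $g\ge1$, the conditional law of $X_{t+g}X_{t+g+1}\dots$ given $X_1^t$ is almost surely within total variation distance $\phi(g)$ of $\nu$.*

Every source allowed in the analysis of [23] has finite mixing time. A Markov or hidden Markov source whose chain has the usual mixing time $t_{\rm mix}$ has $\tau=O(t_{\rm mix})$, from any initial state. Let $A_n$ and $ON_n$ denote costs on the first $n$ requests.

**Theorem 4.1** *For every source with mixing time at most $\tau$ and every $n\ge2$, the universal algorithm satisfies*

$$E[A_n]\le\gamma\,\big(E[ON_n]+O(k^2N\Delta\log n)\big),$$

*where all implied constants are absolute and*

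*(a) for caching, $\gamma=\min\{2+O(\sqrt{\tau/k}+\tau/k),\ O(\log k)\}$;*

*(b) for weighted caching, $\gamma=O(\log\tau)$;*

*(c) on every finite metric space, $\gamma=O(c(8\tau)\log\tau)$, which is $O(\log^3\tau)$ by [21].*

**Theorem 4.2** *Let $\tau$ be sufficiently large. In each case below there are a space with $k+1$ points and diameter $\tau^{O(1)}$, and a horizon $n$, with the following property. For every randomized online algorithm, some hidden Markov source with mixing time at most $\tau$ gives*

$$E[A_n]\ge\gamma\,E[ON_n]+2^{\Omega(\tau)}.$$

*(a) Caching with $k\ge\tau$, and $\gamma=2-O(\tau^{-1/2})$.*

*(b) Caching with $4\le k\le\tau/8$, and $\gamma=\Omega(\min\{\tau/k,\log k\})$.*

*(c) Weighted caching with $k\ge\tau$, and $\gamma=\Omega(\log\tau)$.*

*(d) The $k$-server problem with $k\ge\tau$, and $\gamma=\Omega(\log^2\tau)$.*

We prove Theorem 4.1 first, starting with a lower bound on $ON$. Let $\Phi(C)$ be the mean of $F(C,B)$ when $B$ consists of the first $T$ symbols under $\nu$. Let $\Phi^*$ be its minimum over $k$-sets.

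**Lemma 4.1** *For all $n,T\ge1$, we have $(n-T+1)\Phi^*\le(T+2\tau)E[ON_n]+\tau T\Delta$.*

**Proof.** We may assume that $n\ge T$ and that $ON$ is deterministic and lazy. Let $C_t$ be its configuration after request $t$, and let $W_s=X_{s+1}^{s+T}$ for $0\le s\le n-T$. Each move belongs to at most $T$ of these windows, so $\sum_sF(C_s,W_s)\le T\cdot ON_n$.

Put $G(C,W)=\Phi(C)-F(C,W)$ and write

$$G(C_s,W_s)=G(C_0,W_s)+\sum_{t=1}^s\big(G(C_t,W_s)-G(C_{t-1},W_s)\big).$$

The first term has expectation at most $\phi(s+1)T\Delta$. Given $X_1^t$, the $t$th summand is a function of $W_s$ with $\nu$-mean zero, and its values lie in an interval of length $2d(C_{t-1},C_t)$. Its conditional expectation is therefore at most $2\phi(s-t+1)\,d(C_{t-1},C_t)$. Summing over $s$ and $t$,

$$E\sum_sG(C_s,W_s)\le\tau T\Delta+2\tau E[ON_n].$$

Since $\Phi(C_s)\ge\Phi^*$, the lemma follows. ∎

The next lemma holds for every individual sequence.

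**Lemma 4.2** *Suppose $A(T)$ uses a $(T,\gamma)$-scheme with $\gamma\ge1$. For any $n\ge2$ requests and any $k$-set $C$, its expected cost is at most*

$$(1+O(1/k))\,\gamma\,\Big(\sum_jF(C,B_j)+O(k^2N\Delta\log n)\Big).$$

**Proof.** Let $y_j$ be the vector used in block $j$. By induction it has density $p_j$, because the retained mass $p_j(y)e^{-\eta F(y,B_j)}$ is proportional to $p_{j+1}$.

Let $M_j$ be the average over $Y$ of $\exp(-\eta\sum_{i\le j}F(y,B_i))$. Since $\eta F\le1/k$,

$$M_j/M_{j-1}=E\,e^{-\eta F(y_j,B_j)}\le\exp\big(-\eta(1-\tfrac1{2k})E\,F(y_j,B_j)\big).$$

The set $(1-\frac1n)C+\frac1nY$ has relative volume at least $n^{-N}$. By convexity, each of its points has total loss at most $\sum_jF(C,B_j)+\Delta$. Comparing the resulting lower bound on the final $M_j$ with the upper bound above,

$$\sum_jE\,F(y_j,B_j)\le(1+\tfrac1k)\Big(\sum_jF(C,B_j)+\Delta+\eta^{-1}N\ln n\Big).$$

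The process $(y_j)$ does not depend on the random choices of the scheme, so block $j$ costs at most $\gamma E\,F(y_j,B_j)$ in expectation. A change of home after it has expected cost at most $k\Delta\,\eta\,E\,F(y_j,B_j)=E\,F(y_j,B_j)/k$. Reaching the first home costs at most $k\Delta$. This proves the bound, call it $V$, for exact sampling.

Now let the draw before block $j$ have total variation error $1/(4kj^2)$. Couple this run with an exact one up to the first bad draw, which occurs with probability at most $1/(2k)$. A bad $y$ is discarded after expected cost $O(\gamma/\eta)$, since each block discards it with probability at least $\eta F/2$. The bound $V$ also covers a run started by an exact draw at any later block. So the largest expected cost $V'$ of a run started by an approximate draw satisfies $V'\le V+(O(\gamma/\eta)+V')/(2k)$, which gives the lemma. ∎

The same calculation, with a finite average in place of the integral, applies to Step 3. That step costs at most $1+O(1/k)$ times the best simulated algorithm, plus $O(k^2\Delta\log k)$.

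It remains to analyze the schemes. A *hierarchical tree* is a rooted tree with all leaves at the same depth, in which the length $\ell_v$ of the edge above node $v$ depends only on the depth and halves at each level. Its leaves form a metric space, and we identify a node with the set of leaves below it.

The next lemma adapts the rounding of [2]. It asks nothing of nodes of small mass, so that part of the tree may depend on the requests.

**Lemma 4.3** *On a hierarchical tree, let $y\ge0$ have mass at least 1. Let $C$ be a random configuration with $E[C]=y$ that rounds $y$ on every node of mass at least $1/2$. Then $E\,F(C,B)\le28F(y,B)$ for every $B$.*

**Proof.** Call a node *active* if it contains a request of $B$. For a random configuration $C'$ with mean $y'$, let $h_v(z)$ be the distance from $z$ to the interval $[\lfloor y'(v)\rfloor,\lceil y'(v)\rceil]$. Put $H(C')=\sum_v\ell_v\,E\,h_v(C'(v))$, summed over active nodes other than the root.

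*Claim.* Fix a random configuration $\hat C$ that rounds its mean on the root, and a vector $y'$ of the same mass. Consider all joint laws of $(\hat C,C')$ with $|C'|=|\hat C|$ and $E[C']=y'$. Any that minimizes $E\,d(\hat C,C')+9H(C')$ has $H(C')=0$.

A minimizer exists by compactness. Suppose $H(C')>0$, and let $v$ be a highest node that contributes. Since $C'(v)$ has mean $y'(v)$, there are outcomes $C_1,C_2$ with $C_1(v)\ge C_2(v)+2$ for which transferring one unit lowers $h_v(C_1(v))+h_v(C_2(v))$ by at least 1.

At the parent of $v$ the two counts differ by at most 1. So some sibling $v'$ has $C_2(v')>C_1(v')$. Descend from $v$ to a leaf $a$ through nodes where $C_1$ exceeds $C_2$, and from $v'$ to a leaf $a'$ through nodes where $C_2$ exceeds $C_1$.

On events of equal small probability $\epsilon$, move a server from $a$ to $a'$ in $C_1$, and from $a'$ to $a$ in $C_2$. The mean is unchanged. By convexity no term of $H$ increases, and the term of $v$ drops by at least $\epsilon\ell_v$. Since $d(a,a')\le4\ell_v$, the expected distance grows by at most $8\epsilon\ell_v$. This contradicts minimality and proves the claim.

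An optimal solution of (1) transports $y=y^0$ through vectors $y^1,y^2,\dots$ with $y^t(b_t)\ge1$, at total cost $F(y,B)$. An active node with $y(v)<1/2$ receives flow more than $1/2$, while $E\,h_v(C(v))\le y(v)<1/2$. Hence $H(C)\le F(y,B)$. By the claim we can move from $C$, at expected cost at most $9F(y,B)$, to a configuration $C^0$ with mean $y$ and $H=0$.

Suppose $C^{t-1}$ has mean $y^{t-1}$ and $H=0$, and that step $t$ of the transport costs $x$. Move each server independently, with probability equal to the fraction of the mass at its leaf that moves. This has expected cost $x$ and gives $C'$ with mean $y^t$.

For active $v$, the count $C^{t-1}(v)$ has the law of $\lfloor y^{t-1}(v)+\theta\rfloor$ with $\theta$ uniform on $[0,1)$. Comparing it with $\lfloor y^t(v)+\theta\rfloor$ gives

$$E\,h_v(C'(v))\le E|C'(v)-C^{t-1}(v)|+|y^t(v)-y^{t-1}(v)|.$$

Each term is at most the flow across the edge above $v$, so $H(C')\le2x$. The claim now yields $C^t$ with mean $y^t$ and $H=0$, at expected cost at most $19x$. In particular $C^t(b_t)\ge1$ always. Thus $C,C^0,C^1,\dots$ serves $B$ at expected cost at most $28F(y,B)$. ∎

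**Lemma 4.4** *The scheme for caching has $\gamma=2+2T/k$. The scheme for weighted caching has $\gamma=O(\log T)$.*

**Proof.** For caching, let $m$ be the number of distinct pages of $B$ outside $C$. In (1), the first request to $a$ costs at least $1-y_a$, so $E[m]\le F(y,B)$.

At any time, the missing home pages form a uniformly random subset, of size at most $m$, of the home pages not yet requested. So the first request to a home page faults with probability at most $m/(k-T)\le2m/k$. Repeated requests never fault. The new pages cost $m$ and returning home costs $m$, for an expected total of at most $(2+2T/k)m$.

For weighted caching, let the level-$i$ nodes of a tree be the set $\{a:w_a\le2^i\}$ and the remaining singletons, with edges of length $2^i$ above them. This hierarchical tree agrees with $d$ up to constant factors. Lemma 4.3 gives $E\,F(C,B)=O(F(y,B))$.

Pinning does not increase the offline cost. To see this, take an optimal schedule and delete the requests to pinned pages. At most $T$ servers still have work. The work of each pinned one can be given to an idle server among the $T$ lightest, at no greater cost. Now apply Lemma 3.1. Returning home at most doubles the cost. ∎

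We turn to general metrics.

**Lemma 4.5** *In the scheme for $k$ servers:*

*(i) $\mathrm{ball}(b,R(b)/8)$ contains at most $6T$ centers;*

*(ii) a set of diameter at most $r_i/2$ that contains a point with blank $i$-label has mass less than $1/2$;*

*(iii) each cell has at most $4T$ virtual servers, and each pool contains at least $3T$ points of $C$.*

**Proof.** Distinct centers satisfy $d(s,s')>2\max\{\rho(s),\rho(s')\}$, so the balls $\mathrm{ball}(s,\rho(s))$ are disjoint. If at least two centers lie in $\mathrm{ball}(b,R(b)/8)$, their balls lie in $\mathrm{ball}(b,R(b)/4)$, whose mass is less than $3T$. Each has mass at least $1/2$, which proves (i).

If the set in (ii) had mass at least $1/2$, each of its points $a$ would have a center within $2\rho(a)\le r_i$, a contradiction.

A cell that is not remote has diameter at most $2r(a)<R(a)$ for each of its points $a$. Its mass is therefore less than $3T$. It is also a cluster, so it contains at most $3T$ points of $C$. Finally, each pool has mass at least $3T$. ∎

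The following lemma is the heart of the reduction. The losses from cutting the space into cells and from rounding $y$ are added, not multiplied.

**Lemma 4.6** *For every $B$ of length at most $T$, the expected sum over all cells of the offline costs of the virtual instances is $O(\log T)\,F(y,B)$.*

**Proof.** *The trees.* For the analysis only, order the distinct points of $B$ at random, independently of everything else. Fill in each blank $i$-label with the first requested point within distance $r_i/4$. If there is none, give the point a label of its own. These new labels are regarded as different from center labels.

For a cell $Z$ of scale $r_I$, build a hierarchical tree whose root has its children at level $I$. The level-$i$ nodes are the classes of points of $Z$ with equal labels at $I,\dots,i$, together with one node for each spare point. Continue until all nodes are singletons. Give the edge above a level-$i$ node length $2r_i$.

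Two points first separated at level $i$ are at tree distance between $4r_i$ and $8r_i$. Points with equal $(i+1)$-labels are within distance $4r_i$ in $d$. Hence the tree metric dominates the metric of the cell. By Lemma 4.5(ii), every node below the root with mass at least $1/2$ is a cluster or a spare point.

*Moving the fractional solution to the trees.* Take an optimal solution of (1), and give each spare point mass 1. Consider flow from a point $a$, either an initial position or an earlier request, to $b=b_t$. If $a$ and $b$ lie in the same cell, keep this flow. Otherwise send it from the $t$th spare point of the cell of $b$. This gives a feasible solution in every tree.

We claim that the expected new cost per unit of flow is $O(\delta\log T)$, where $\delta=d(a,b)$. The new cost is zero if $a=b$, and it never exceeds $8r(b)\le R(b)/2$. So assume $0<\delta<R(b)/16$.

The event $r(a)\ne r(b)$ has probability at most $|\log_2(R(a)/R(b))|\le2\delta/R(b)$, so it contributes at most $\delta$. Outside this event the cost is at most

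$$\sum_{i:\ r_i\le R(b)/16}8r_i\cdot\mathbf 1[\text{the $i$-labels of $a$ and $b$ differ}].\tag{2}$$

If the $i$-labels differ, one of two things happens. Either the first center within $r_i$ of $\{a,b\}$ is within $r_i$ of only one of them, or the first requested point within $r_i/4$ of $\{a,b\}$ is within $r_i/4$ of only one.

By Lemma 4.5(i), at most $6T$ centers can play the first role. Sort them by distance to $\{a,b\}$. The $j$th plays it only if it precedes the $j-1$ closer ones, which has probability $1/j$, and $r_i$ lies in a fixed interval $J$ of length at most $\delta$. These two events are independent, and

$$E\sum_ir_i\mathbf 1[r_i\in J]=|J|/\ln2.$$

So the centers contribute $O(\delta\log T)$ to the expectation of (2). The same argument applies to the at most $T$ requested points, with $|J|\le4\delta$. This proves the claim. The total fractional cost in the trees therefore has expectation $O(\log T)F(y,B)$.

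*Rounding.* Fix the trees. Conditionally on them, $C$ still has mean $y$. In a cell that is not remote, the virtual configuration satisfies the hypothesis of Lemma 4.3. Its expected offline cost is thus at most 28 times the fractional cost.

In a remote cell, every level-$I$ node $v\subseteq Z$ has mass less than $1/2$. Reroute all flow from initial positions in $Z$ so that $b_t$ draws it from the $t$th spare point. Let $D$ be the common tree distance between leaves in different level-$I$ nodes.

Flow that already crossed between level-$I$ nodes costs the same as before. Inside a node $v$ that contains a request, less than $1/2$ unit is rerouted, at extra cost less than $D/2$. But the first request in $v$ already drew more than $1/2$ unit from outside $v$, at cost more than $D/2$. So the cost at most doubles. The new solution uses only the spare points, whose supplies are integers, and therefore bounds the offline cost. ∎

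**Lemma 4.7** *The scheme for $k$ servers has $\gamma=O(c(4T)\log T)$.*

**Proof.** By Lemmas 3.1, 4.5(iii) and 4.6, the expected virtual cost is $O(c(4T)\log T)F(y,B)$. Fix the whole virtual run, which does not depend on the draws in Step 6. This fixes the set of claimed servers. It has at most $T$ elements, each claimed once.

A virtual move shorter than $2r$ has its true length. So the real cost is at most the virtual cost plus $3R(b)$ for each server drawn for a loan $b$. Indeed, $Q(b)$ lies within $3R(b)$ of $b$ and has diameter at most $2R(b)$.

Each request takes at most one unused server, so every pool always has at least $2T$ unused servers. Whatever the earlier draws, a draw picks a server in the claimed set with probability at most $1/2$. Only then can it lead to a further draw for the same loan, and to at most one. A loan therefore causes at most two draws in expectation.

Their expected cost is at most $6R(b)<192\,r(b)$, while the virtual cost of the loan is $2r(b)$. Thus the expected real cost is within a constant factor of the virtual cost. Returning home at most doubles it. ∎

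We can now prove the upper bounds.

**Proof of Theorem 4.1.** Let $C^*$ attain $\Phi^*$. By Definition 4.1 and Lemma 4.1,

$$E\sum_jF(C^*,B_j)\le\Big(\frac nT+1\Big)\Phi^*+\tau T\Delta\le\Big(1+\frac{2\tau}T\Big)E[ON_n]+O(\tau T\Delta).$$

If $\tau\le k^2$, the last term is $O(k^2N\Delta)$. By Lemma 4.2 and the remark after it, each simulated $(T,\gamma_T)$-scheme then gives the required inequality with ratio

$$(1+O(1/k))\,\gamma_T\,(1+2\tau/T).\tag{3}$$

For (a), the marking algorithm in Step 2 gives $O(\log k)$. This also covers $k<6$ and $\tau>k^2$. Otherwise take the largest power of two $T\le\min\{\sqrt{\tau k},k/3\}$ in (3) and use Lemma 4.4.

For (b) and (c), take the power of two with $\tau\le T<2\tau$. If $T\le k/3$, use (3) with Lemma 4.4 or Lemma 4.7. If not, then $k<6\tau$ and the algorithm of Step 2 suffices. ∎

For the lower bounds, note that with $k+1$ points a lazy algorithm leaves exactly one point uncovered, its *hole*. Bubeck, Coester and Rabani [8] construct, for every large $m$, an unweighted graph with at most $m$ vertices on whose metric the one-hole problem has randomized competitive ratio $\Omega(\log^2m)$. We need short hard sequences for it.

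**Lemma 4.8** *Let $D<m$ be the diameter of this metric. There is a distribution on strings of length $9m^4$ such that, from any start, each string has offline cost at most $3D$ and every online algorithm has expected cost $\Omega(D\log^2m)$.*

**Proof.** Let $\mathcal B$ be the set of strings of this length whose offline cost from the best start is at most $2D$. Let $V$ be the value of the finite game in which an online algorithm, choosing its own start, plays against $\mathcal B$. By the minimax theorem it suffices to show $V=\Omega(D\log^2m)$. We turn an optimal lazy strategy $P$ into a $(2V/D+1)$-competitive algorithm.

Work in phases. Let $w(a)$ be the least cost of serving the current phase from any start and ending with the hole at $a$. A request to $b$ replaces $w(b)$ by $\min_{a\ne b}(w(a)+d(a,b))$ and leaves the other values alone. Call $b$ *redundant* if this changes nothing. A minimizer of $w$ is never redundant.

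End the phase when $\min w\ge D$. At that time $\min w\le2D$ and $\max w\le3D$. Since $w$ is integral, the phase has at most $3mD$ requests that were not redundant.

Give $P$ only those requests, each followed by $2D$ rounds of requests to all currently redundant points. After padding with repeats of its last symbol, this string lies in $\mathcal B$. Follow the hole of $P$. If it is still redundant after the rounds, then $P$ has just paid at least $2D$. In that case wait at a minimizer of $w$ and rejoin $P$ later, at extra cost at most $2D$. Redundant requests then cost nothing.

A phase costs at most $2V+D$ in expectation, and a completed phase costs the offline optimum at least $D$. The bound of [8] now gives the lemma. ∎

**Proof of Theorem 4.2.** *The source.* The points are two *key* points $u,v$, some *core* points, and at least one *dummy*. Let $\pi$ be a distribution, chosen below, on strings of a fixed length $L\le\tau/4$, called *bodies*. Put $\ell=\lfloor\tau/8\rfloor$ and $p=1/(k\tau)$. A *codebook* assigns a body to each key in $\{u,v\}^\ell$.

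Outside an episode, at each step the source begins an episode with probability $p$, and otherwise requests a uniformly random dummy. An episode consists of $uv$, a uniformly random key, and the body of that key.

An episode has length $L'\le\tau/2$. From any state, the source is outside an episode $L'$ steps later with probability at least $(1-p)^{L'}\ge1/2$. Hence $\phi(g)\le2^{-\lfloor(g-1)/L'\rfloor}$, and the mixing time is at most $\tau$ for every codebook.

Draw the entries of the codebook independently from $\pi$. It is enough to prove the inequality on average over codebooks, for a lazy algorithm $A$. Note that $ON$ knows each body as soon as it has read the key.

Let $n=\lceil2^{\ell/3}/p\rceil$, and let $\mu$ be the expected number of episodes begun by time $n$. Then $\mu\ge p(n-L'\mu)$, so $\mu=2^{\Omega(\tau)}$. Call an episode *fresh* if it ends by time $n$ and its key has not occurred before. The number of episodes is dominated by a binomial variable with parameters $n,p$, so the expected number of repeated keys is $O(2^{2\ell/3}/2^\ell)$. Thus $\mu-O(1)$ episodes are fresh in expectation. Given the past, the body of a fresh episode has law $\pi$.

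Let $\mu_0$ be the expected number of episodes that begin with the hole of $A$ on a dummy. Let $\mu_1$ be the expected number of faults outside episodes. While the hole is on a dummy outside an episode, the next step begins an episode with probability $p$ and is such a fault with probability at least $(1-p)/k$. Hence

$$\mu_0\le2\mu_1/\tau.\tag{4}$$

*(a)* Take $m^2$ core pages, with $m=\Theta(\sqrt\tau)$. Choose a uniform $m$-subset $H$ of the core and a uniform $\sigma\in H$. The body first lists the core pages outside $H$. It then lists $u$, $v$ and all core pages except $\sigma$. Moving the hole to $\sigma$ after each key shows $E[ON_n]\le\mu+1$.

Consider a fresh episode that begins with the hole not on a dummy. With probability at least $1-1/m$, the algorithm faults before the second list. At the first such fault it evicts $\sigma$ with probability at most $1/m$. If it evicts any other non-dummy page, it faults again in this episode. If it evicts a dummy, then either it faults before the next episode, or that episode is counted in $\mu_0$, or time runs out. Therefore

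$$E[A_n]\ge2(1-2/m)\mu-3\mu_0-O(1).$$

By (4), $\mu_0\le2E[A_n]/\tau$, so $E[A_n]\ge(2-O(1/m))\mu-O(1)$. Reserving $\mu/m=2^{\Omega(\tau)}$ for the additive term proves (a).

*(b)* Let $\lambda=\lfloor\min\{\tau/(4k+4),\log_2(k-2)\}\rfloor\ge1$, and let the core $H_0$ have $2^\lambda$ pages. For $i=1,\dots,\lambda$, let $H_i$ be a uniformly random half of $H_{i-1}$. Round $i$ of the body lists all pages outside $H_i$.

Each round of a fresh episode causes a fault with probability at least $1/2$. So $E[A_n]\ge(\lambda/2)(\mu-O(1))$, whereas $E[ON_n]\le\mu+1$. Take $\gamma=\lambda/4$.

*(c) and (d)* For (c), use the rounds of (b) restricted to a core of $2^\lambda$ pages of weight 1, with $\lambda=\Theta(\log\tau)$ and $D=1$. For (d), use Lemma 4.8 with $m=\Theta(\tau^{1/4})$. In both cases a body costs at most $3D$ offline, and at least $V$ in expectation for an online algorithm confined to the core. Here $V/D=\Omega(\log\tau)$ and $\Omega(\log^2\tau)$, respectively.

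Let $W=LD\ge V$. Give all non-core points weight $2W$ in (c), and distance $W$ from every other point in (d). Then $E[ON_n]\le3D\mu+\Delta$.

Moving the hole out of the core costs at least $W$, which is enough to serve the rest of a body inside the core. A hole on $u$ or $v$ also costs at least $W$ when an episode begins. So every fresh episode not counted in $\mu_0$ has expected cost at least $V$. In addition, $E[A_n]\ge W\mu_1\ge V\mu_0$ by (4). Adding the two bounds gives $2E[A_n]\ge V(\mu-O(1))$. Take $\gamma=V/(12D)$. ∎

## 5 Concluding Remarks and Further Work

Lemmas 4.1 and 4.2 turn a worst-case guarantee for *short* sequences into a universal algorithm for mixing sources. Theorem 4.2 shows that, for the problems studied here, doing substantially better has an exponential cost of learning. In particular, any caching algorithm whose ratio to $ON$ tends to 1, as sought in [23], must pay this cost on some sources.

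We did not close the gap between $\log^2\tau$ and $\log^3\tau$ for general metrics. The extra factor comes from Lemma 4.6, and removing it may require opening up the algorithm of [21]. A polynomial-time algorithm with the strict guarantee of Lemma 3.1 would make our $k$-server algorithm polynomial as a whole.

It would also be useful to remove the dependence of the additive term on $N$, and to learn the home without storing past blocks.
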